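\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{An Averaging Proof of Lower Bounds on the Embedding Dimension of Submanifolds of $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\M$ be a smooth submanifold of $\R^n$, with or without boundary, that admits a low-distortion embedding into $\R^m$. Iwen, Schmidt, and Tavakoli showed that $m$ must be large in terms of the dimension, volume, reach, and diameter of $\M$. Their proof combines comparison theorems for Gaussian processes with comparison theorems from Riemannian geometry. This note replaces both by one elementary averaging lemma, applied first to the embedding and then to projections onto tangent planes. The only consequence of the reach that is needed is Federer's bound on the distance to a tangent plane, whose short proof is included. The argument recovers the theorem in full and improves its dependence on the diameter and the distortion from quadratic to logarithmic.
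\end{abstract}

\section{Introduction}

For $\epsilon \in (0,1)$, an $\epsilon$-distortion embedding of a set $T \subset \R^n$ is a map $f: T \to \R^m$, not necessarily linear, such that
$$(1-\epsilon)\|\bx-\by\|_2 \leq \|f(\bx)-f(\by)\|_2 \leq (1+\epsilon)\|\bx-\by\|_2 \qquad (\bx,\by \in T).$$
Random matrices supply such maps with small $m$ when $T$ is finite \cite{JL}, and also when $T$ is a compact submanifold of controlled volume and reach \cite{EW}. Iwen, Schmidt, and Tavakoli \cite{IST} proved a limit on how much better any map can do for a submanifold. The purpose of this note is to give a simpler proof of their result.

Throughout, $\M \subset \R^n$ is a nonempty smooth submanifold of dimension $d \geq 1$, possibly with boundary. Its volume is $V$ and its reach is $\tau$ (see Definition~\ref{def:reach}). We write $B(\bz,r)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball in $\R^d$, and
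$$D := \diam(\M), \qquad R := \left(\frac{V}{\omega_d}\right)^{1/d}, \qquad \kappa := \frac{1-\epsilon}{1+\epsilon}.$$

\begin{theorem}[Theorem 2 in \cite{IST}]
\label{thm:IST}
There are universal constants $C_1, C_2 > 0$ such that every $\epsilon$-distortion embedding $f: \M \to \R^m$ has
\begin{align*}
m &\geq C_1\, \kappa^2\, \frac{d R^2}{D^2} && \text{if } \ \frac{R}{4\sqrt{e}} \leq \tau,\\
m &\geq C_2\, \kappa^2\, \frac{d \tau^2}{D^2} \log\left(\frac{R}{4\tau}\right) && \text{if } \ \tau \leq \frac{R}{4\sqrt{e}}.
\end{align*}
\end{theorem}

When $D = \infty$ or $\tau = 0$ the bounds are read as $m \geq 0$, so we assume from now on that $D < \infty$ and $\tau > 0$. A set of positive reach is closed. Hence $\M$ is compact and $0 < V < \infty$. The value $\tau = \infty$ is allowed, and $\M$ need not be connected.

\subsection{The Main Result and an Example}

We obtain Theorem~\ref{thm:IST}, with $C_1 = 252^{-2}$ and $C_2 = 1/2592$, by way of a sharper inequality.

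\begin{theorem}[Main Result]
\label{thm:main}
If $f: \M \to \R^m$ is an $\epsilon$-distortion embedding, then for every real number $r$ with $0 < r \leq \tau/36$,
$$m \geq \frac{d \log\left(\frac{R}{6r}\right)}{\log\left(1 + \frac{2D}{\kappa r}\right)}.$$
\end{theorem}

The next example, which is not used in the proofs, shows that this bound can determine the embedding dimension exactly.

\begin{example}[A Union of Spheres]
Fix $\epsilon$ and $n > d$. Let $X$ be a maximal $4$-separated subset of $B({\bf 0},L) \subset \R^n$, so that $|X| \geq (L/4)^n$. Let $\M$ consist of one unit $d$-sphere centered at each point of $X$. Then $\tau = 1$, $R^d \geq |X|$, and $D \leq 2L+2$. Theorem~\ref{thm:main} with $r = 1/36$ gives
$$m \geq \frac{n \log(L/4)}{\log\left(1 + 144(L+1)/\kappa\right)}.$$
For large $L$ this forces $m \geq n$, which the identity map attains. The bound of Theorem~\ref{thm:IST} for these manifolds tends to $0$ as $L \to \infty$.
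\end{example}

\subsection{A Discussion of Earlier Arguments}

The only earlier proof of Theorem~\ref{thm:IST} that we know of is the one in \cite{IST}, and it has two halves. The first bounds $m$ by covering numbers, using Gaussian widths, the Sudakov--Fernique theorem, and Sudakov minoration. The second bounds the volume of $\M$ inside a small ball. It uses a sectional curvature estimate in terms of reach, a comparison of geodesic and Euclidean distances, Bishop's theorem, and an estimate for balls in hyperbolic space. None of these tools is needed here.

Our replacement for the first half is the classical volumetric packing argument, written as an average. Its use against dimension reduction is standard (see the survey \cite{Naor}). Aamari and Knop \cite[Proposition B.5]{AK} use packing in a closely related way to bound the volume of a manifold of given reach that lies in a ball, which corresponds to taking $f$ to be the identity.

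The main simplification is that the same average also disposes of the second half. Local volume bounds such as Theorem~\ref{thm:local} below are well known; see \cite[Section 3]{IST} and \cite[Appendix B.4]{AAL}. The usual alternative to Bishop's theorem is to show that projection onto a tangent plane is injective, with controlled Jacobian, at scales comparable to $\tau$. This calls for estimates on how fast tangent spaces turn, as in \cite{NSW,BLW}. Our proof needs neither injectivity at that scale nor such estimates, and it treats boundary points and interior points alike.

We borrow from Reifenberg-type theorems the principle that summable deviations from flatness give a measure bound by induction on scales; see, e.g., \cite{ENV,Mis}. Those theorems have much weaker hypotheses, and their proofs construct approximating surfaces. In our setting each inductive step is one application of Fubini's theorem.

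\subsection{An Outline of the Proof of Theorem~\ref{thm:IST}}

Section~\ref{sec:average} proves the averaging lemma and deduces that, if $m$ is small, some small ball contains a large share of the volume of $\M$. Section~\ref{sec:local} uses the same lemma to show that no small ball contains much volume. Section~\ref{sec:proof} compares the two statements. For completeness, the appendix derives Federer's inequality from the definition of reach.

\section{General Lower Bounds for Embedding Dimension via Averaging}
\label{sec:average}

In this section $T \subset \R^n$ is a nonempty compact set and $\mu$ is a finite Borel measure on $T$.

\begin{lemma}
\label{lem:average}
Let $g$ be a continuous map from $T$ into a ball of radius $\rho$ in a $k$-dimensional Euclidean space $E$. For every $s > 0$ there is a point $\bw \in E$ with
$$\mu(T) \leq \left(1 + \frac{\rho}{s}\right)^k \mu\left(g^{-1}(B(\bw,s))\right).$$
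\end{lemma}

\begin{proof}
By Fubini's theorem the function $\bw \mapsto \mu(g^{-1}(B(\bw,s)))$ has integral $\omega_k s^k \mu(T)$ over $E$. It vanishes outside a ball of volume $\omega_k(\rho+s)^k$. Take a point of that ball at which it is at least its average.
\end{proof}

Our first application is to the embedding itself.

\begin{theorem}
\label{thm:heavy}
Let $f: T \to \R^m$ be an $\epsilon$-distortion embedding and let $r > 0$. Then there is a point $\bz \in \R^n$ with
$$\mu(T) \leq \left(1 + \frac{2\diam(T)}{\kappa r}\right)^m \mu\left(T \cap B(\bz,r)\right).$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:average} to $f$ with $\rho = (1+\epsilon)\diam(T)$ and $s = (1-\epsilon)r/2$. Any two points of $f^{-1}(B(\bw,s))$ are within $2s/(1-\epsilon) = r$ of each other, so this set lies in a ball of radius $r$.
\end{proof}

\section{Upper Bounds for the Volume of a Submanifold in a Euclidean Ball}
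\label{sec:local}

We write $\vol$ for $d$-dimensional volume. The tangent space $T_\bp\M$ is always a $d$-dimensional linear subspace, also when $\bp$ is a boundary point.

\begin{definition}[Reach \cite{Federer}]
\label{def:reach}
The reach of $\M$ is the supremum $\tau$ of all $t \geq 0$ such that each point at distance less than $t$ from $\M$ has exactly one nearest point in $\M$.
\end{definition}

The reach enters only through the following classical inequality.

\begin{lemma}[See Theorem 4.18 in \cite{Federer}, or the appendix]
\label{lem:federer}
For all $\bp, \bq \in \M$,
$$\dist(\bq,\ \bp + T_\bp\M) \leq \frac{\|\bq-\bp\|_2^2}{2\tau}.$$
\end{lemma}

Inside a small ball, then, $\M$ lies very close to a $d$-plane. Averaging over that plane will produce a much smaller ball in which $\M$ is almost as dense. Repeating this leads to balls so small that the density is bounded by smoothness alone.

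\begin{theorem}
\label{thm:local}
For every $\bz \in \R^n$ and every real $r_0$ with $0 < r_0 \leq \tau/36$,
$$\vol\left(\M \cap B(\bz,r_0)\right) \leq \omega_d (6 r_0)^d.$$
\end{theorem}

\begin{proof}
Rescale so that $r_0 = 1/36$, and hence $\tau \geq 1$. We must show that $\theta(r_0) \leq 6$, where
$$\theta(r) := \frac{1}{r}\, \sup_{\bz \in \R^n} \left(\frac{\vol(\M \cap B(\bz,r))}{\omega_d}\right)^{1/d}.$$

First, $\theta(r) \leq 2$ for all sufficiently small $r$. Indeed, every point of $\M$ has a neighborhood in $\M$ that is the graph of a $1$-Lipschitz function over a subset of a $d$-plane. By compactness, once $r$ is small enough each set $\M \cap B(\bz,r)$ lies in one such graph. It is then a $2$-Lipschitz image of a subset of a $d$-dimensional ball of radius $r$.

Next let $0 < r \leq 1/36$, and put
$$s := r^{3/2}, \qquad r' := s + 2r^2 = (\sqrt{r} + 2r)\, r \leq r/4.$$
Given a nonempty set $T = \M \cap B(\bz,r)$, choose $\bp \in T$ and let $P$ be the orthogonal projection onto the plane $E = \bp + T_\bp\M$. Then $P(T) \subset B(P\bz,r)$. By Lemma~\ref{lem:federer}, $P$ moves each point of $T$ by at most $(2r)^2/2 = 2r^2$, so a point of $T$ that projects into $B(\bw,s)$ lies in $B(\bw,r')$. Lemma~\ref{lem:average}, applied to $P: T \to E$, therefore gives a point $\bw$ with
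$$\vol(T) \leq \left(1 + \frac{r}{s}\right)^d \vol\left(\M \cap B(\bw,r')\right).$$
Taking $d$-th roots and the supremum over $\bz$ yields
\begin{equation}
\label{eq:step}
\theta(r) \leq \left(1 + \frac{r}{s}\right)\frac{r'}{r}\, \theta(r') = (1+\sqrt{r})(1+2\sqrt{r})\, \theta(r') \leq e^{3\sqrt{r}}\, \theta(r').
\end{equation}

Finally, iterate \eqref{eq:step} along the radii $r_{j+1} := r_j'$. Since $r_j \leq 4^{-j}/36$, we have $r_j \to 0$ and $\sum_{j \geq 0} 3\sqrt{r_j} \leq 1$. Hence $\theta(r_0) \leq e\,\theta(r_j) \leq 2e < 6$ for large $j$.
\end{proof}

\section{The Proofs of Theorems~\ref{thm:IST} and~\ref{thm:main}}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:heavy} for the volume measure on $\M$, followed by Theorem~\ref{thm:local}, gives
$$\omega_d R^d = V \leq \left(1 + \frac{2D}{\kappa r}\right)^m \omega_d (6r)^d.$$
Now take logarithms.
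\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IST}]
For every real $r$ with $0 < r \leq \tau/36$ we have
\begin{equation}
\label{eq:quadratic}
m \geq \kappa^2\, \frac{d r^2}{2D^2} \log\left(\frac{R}{6r}\right).
\end{equation}
This is trivial if $R \leq 6r$. If $R > 6r$, then by Theorem~\ref{thm:local} no ball of radius $r$ contains $\M$, so $D > r$. Thus $x := D/(\kappa r) > 1$, and \eqref{eq:quadratic} follows from Theorem~\ref{thm:main} because $\log(1+2x) \leq 2x \leq 2x^2$.

If $R/(4\sqrt{e}) \leq \tau$, then $R \leq 7\tau$, so we may take $r = R/252$ in \eqref{eq:quadratic}. Since $\log 42 > 2$, the first bound holds with $C_1 = 252^{-2}$.

If $\tau \leq R/(4\sqrt{e})$, take $r = \tau/36$. Since $\log(6R/\tau) \geq \log(R/(4\tau))$, the second bound holds with $C_2 = 1/(2 \cdot 36^2) = 1/2592$.
\end{proof}

\appendix

\section{A Proof of Federer's Inequality}

We claim no novelty for this proof of Lemma~\ref{lem:federer}. The maximization step is familiar from proofs that sets with unique nearest points are convex (see, e.g., \cite{Borwein}).

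Let $\phi := \dist(\cdot,\M)$, and fix $\bp \in \M$ and a unit vector $\bv \perp T_\bp\M$. It suffices to show, for all $0 < t < \tau$, that
\begin{equation}
\label{eq:ball}
2t \langle \bq - \bp, \bv \rangle \leq \|\bq-\bp\|_2^2 \qquad \text{for all } \bq \in \M.
\end{equation}
Expanding $\|\bq - \bp - t\bv\|_2^2$ shows that \eqref{eq:ball} is equivalent to $\phi(\bp + t\bv) = t$. It holds for small $t > 0$, by Taylor's theorem for $\bq$ near $\bp$ and by the Cauchy--Schwarz inequality for the remaining $\bq$. So if the claim fails, there is a largest $t$ satisfying \eqref{eq:ball}, and $0 < t < \tau$. Put $\bz := \bp + t\bv$, and choose $s > 0$ so that $0 < \phi < \tau$ on $B(\bz,s)$.

At each $\bw \in B(\bz,s)$ there is a direction in which $\phi$ grows at unit rate. To see this, let $\bq$ be the point of $\M$ nearest to $\bw$, and let $\bu := (\bw-\bq)/\phi(\bw)$. By compactness and the uniqueness of $\bq$, the nearest points $\bq_h$ to $\bw + h\bu$ converge to $\bq$ as $h \downarrow 0$. Therefore
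$$\phi(\bw + h\bu)^2 \geq \phi(\bw)^2 + 2h\langle \bu, \bw - \bq_h \rangle = \left(\phi(\bw) + h\right)^2 + o(h).$$
It follows that, for $0 < \lambda < 1$, the maximum of $\phi(\bw) - \lambda\|\bw-\bz\|_2$ over $B(\bz,s)$ is attained on the boundary sphere. This maximum is at least $\phi(\bz) = t$. Letting $\lambda \to 1$, we find a point $\bw$ on the sphere with
$$t + s \leq \phi(\bw) \leq \|\bw - \bp\|_2 \leq \|\bw-\bz\|_2 + \|\bz-\bp\|_2 = s + t.$$
Equality throughout forces $\bw = \bp + (t+s)\bv$ and $\phi(\bw) = t+s$. This contradicts the maximality of $t$. \qed

\end{document}
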